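# A Converse Theorem for Well-Structured Futures

Claude

*Autonomous unpublished manuscript*

## Abstract

Futures can parallelize a sequential program while leaving its one-processor execution order intact. A parallel execution then loses cache locality only where it *deviates* from that order. Herlihy and Liu showed that work stealing makes few deviations when futures obey a *single-touch* or a *local-touch* discipline.

We ask how much these disciplines exclude. Call a program of $n$ tasks *$\lambda$-scalable* if, for all task durations and every number $P$ of processors, some schedule has at most $\lambda P$ deviations and length at most $\lambda(W/P+w_{\max})$. Here $W$ is the total duration and $w_{\max}$ the largest. The schedule may be chosen offline and need not use futures at all.

We prove that for $\log n\le\lambda\le n$, every such program can be expressed in either discipline, with the same sequential order, linear work, and span
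$$2^{O(\sqrt{\log n\,\log\lambda})}.$$
The construction takes polynomial time, given the dependence graph. For $\lambda\ge\log^2 n$, the bound is optimal in the worst case, up to the constant in the exponent. The result fails for single-touch futures that can be passed as arguments but cannot be returned.

## 1 Introduction

Futures allow a sequential program to be parallelized without being rearranged. On one processor, each future can be evaluated as soon as it is created, and the program accesses its data in the original order. On several processors, the scheduler must sometimes depart from that order. Acar, Blelloch, and Blumofe [1] showed that each departure, or *deviation*, costs at most $C$ additional misses in LRU caches of $C$ lines.

Unrestricted futures can cause many deviations [9]. Herlihy and Liu [7] identified two restricted forms, structured single-touch and structured local-touch computations, for which work stealing makes only $O(PT_\infty^2)$ deviations in expectation. Here $P$ is the number of processors and $T_\infty$ is the span. They asked how far their restrictions could be relaxed, and how compilers might use them.

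Any program can be made to obey these restrictions, if only by running it in one thread. The cost of a restriction is therefore the span that it forces. This suggests a converse question: if a program can be run quickly and with few deviations by *any* means, can it be written with well-structured futures and a small span?

Our first result is that it can, provided that good schedules exist for all task durations. A $\lambda$-scalable program of $n$ tasks, with $\log n\le\lambda\le n$, has single-touch and local-touch implementations of work $O(n)$ and span $2^{O(\sqrt{\log n\log\lambda})}$ that preserve its sequential order. They can be computed in polynomial time from the dependence graph, without access to the schedules. Consequently, a family of programs is $n^{o(1)}$-scalable exactly when it has such implementations of span $n^{o(1)}$.

Second, the exponent is optimal up to a constant factor for $\lambda\ge\log^2 n$. The hard programs have small span if a future may be touched twice.

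Third, we examine the assumptions. A footnote in [7] observes that the single-touch definition allows a future to be returned from one thread to another. This feature is essential: without it, some $n^{o(1)}$-scalable programs need span $n^{1/2-o(1)}$. We also prove a weaker span bound that assumes good schedules only for unit durations, provided that their deviations are evenly spread.

Several lines of earlier work are related. Singer, Xu, and Lee [10] bound deviations under a different scheduler, with the computation held fixed. Surendran and Sarkar [11] insert futures into programs automatically. Dinh, Simhadri, and Tang [5] reduce the span of particular fork-join algorithms while keeping their cache complexity. Closest in spirit, Salamon and Galpin [8] study the slowdown caused by making a task graph series-parallel, although they do not preserve a sequential order. We know of no earlier theorem that derives a structured implementation from the existence of schedules with few deviations.

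Sections 2 and 3 give the model and define scalability. Section 4 describes structured computations and a way to assemble them. Section 5 proves the matching bounds, Section 6 varies the assumptions, and Section 7 concludes.

## 2 Model

### 2.1 Computations

We use the model of [7]. A *computation* is a directed acyclic graph whose nodes are partitioned into *threads*. It has three kinds of edges:

- A *continuation edge* joins consecutive nodes of a thread.
- A *future edge* joins a *fork* to the first node of the *future thread* that it creates. The next node in the fork's own thread is its *right child*.
- A *touch edge* joins a node of a future thread to a *touch* in another thread. The node preceding a touch in its own thread is its *local parent*.

Every thread except the main thread is created by one fork. In-degrees and out-degrees are at most two, and the children of a fork are not touches. Our constructions meet these conventions by inserting a constant number of nodes around each fork and touch.

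The *work* $T_1$ is the number of nodes, and the *span* $T_\infty$ is the largest number of nodes on a path. Logarithms are to base two.

We allow a future thread to be left untouched. This is the "super final node" variant of [7], with that node omitted. A computation is *closed* if the last node of the main thread is its only sink. Our upper bounds produce closed computations, while our lower bounds also apply to computations that are not closed.

Continuation and future edges form the *spawn tree*. Its preorder, with the future thread visited first at every fork, is the *sequential order*. Words such as "before" and "interval" refer to this order. Let $R(x)$ denote the subtree rooted at $x$. It is the interval from $x$ to the last node of the thread of $x$.

We consider only computations in which every edge points forward, so that a single processor can follow the sequential order without blocking. The structured computations of [7] have this property [7, Lemmas 4, 11, and 14].

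### 2.2 Programs

A *program* is a directed graph on *tasks* $1,\dots,n$ in which every edge $(u,v)$ has $u<v$. The edges record the dependencies of a sequential execution. In asymptotic bounds we assume $n\ge4$.

**Definition 1.** A computation *implements* a program if the tasks are among its nodes, they appear in its sequential order as $1,\dots,n$, and it has a path from $u$ to $v$ for every edge $(u,v)$ of the program.

The remaining nodes are *control nodes*. They count toward work and span, and we model them as making no memory accesses. An implementation may add dependencies, but it may not reorder or repeat tasks.

## 3 Scheduling and Cache Locality

Give the tasks positive durations, with sum $W$ and maximum $w_{\max}$. A *schedule* runs each task without interruption on one processor, after its predecessors have finished. Processors may idle. A task $v>1$ is a *deviation* unless it is the next task run by the processor that ran $v-1$. Deviations in an execution of a computation are defined in the same way, using its sequential order.

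**Definition 2.** For a positive integer $\lambda$, a program is *$\lambda$-scalable* if, for all durations and all $P\ge1$, it has a $P$-processor schedule of length at most $\lambda(W/P+w_{\max})$ with at most $\lambda P$ deviations.

Every program is $n$-scalable, as the serial schedule shows.

The *cone* $K(u)$ of a node in a computation is the set of nodes reachable from $u$, including $u$. The *fragmentation* $\kappa$ of the computation is the largest number of maximal intervals in any cone. The next two lemmas show that a computation of small span on which each steal causes few deviations implements a scalable program.

We use work stealing as in [2, 7]. At a fork, a processor pushes the right child onto the bottom of its deque and enters the future thread. When it cannot continue, it pops from the bottom, or steals from the top of another deque if its own is empty. Processors may be delayed arbitrarily.

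**Lemma 3.** *Every computation has a two-processor work-stealing execution with at most $T_\infty$ steals and at least $\kappa-1$ deviations.*

**Proof.** Choose $u$ whose cone has $\kappa$ maximal intervals. Run the first processor alone, and suspend it just before it executes $u$. Its deque holds right children of forks above $u$ in the spawn tree, so it has at most $T_\infty$ entries.

Run the second processor until no work is available to it. It steals those entries and executes all remaining nodes outside $K(u)$. Then let the first processor execute $K(u)$. Each maximal interval of $K(u)$ other than the first begins with a deviation, because the second processor ran the preceding node. ∎

**Lemma 4.** *A program with an implementation of span $T_\infty$ and fragmentation $\kappa$ is $2\kappa T_\infty$-scalable.*

**Proof.** Fix the durations and $P$, and give control nodes duration zero. Cut the sequential order greedily into at most $P$ intervals, each of duration at most $g=W/P+w_{\max}$.

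Divide each interval into *blocks* by repeatedly taking its first remaining node $r$ and removing the part that lies in $R(r)$. Call $r$ the *root* of that block. Every root after the first is the right child of a fork above the first root. Hence there are at most $PT_\infty$ blocks in all.

For every root $r$, cut the order at both ends of each maximal interval of $K(r)$. Since $K(r)$ starts at $r$, this refines the blocks into at most $2\kappa PT_\infty$ *pieces*. Contract the pieces. The resulting graph is acyclic, because all edges point forward.

Suppose a path in this graph visits $m$ blocks, with roots $r_1,\dots,r_m$ in order. Choose a piece $X_i$ of the path in the $i$th block. The cone $K(r_i)$ contains $X_i$, is a union of pieces, and has no outgoing edge. It therefore contains $X_j$ for all $j\ge i$.

If $j>i$ and $r_j\notin K(r_i)$, then $r_j$ separates $X_{j-1}$ from $X_j$, so these pieces lie in different maximal intervals of $K(r_i)$. Thus $r_i$ reaches all but at most $\kappa-1$ of $r_{i+1},\dots,r_m$. Repeatedly select the first remaining root and discard those that it does not reach. At least $m/\kappa$ roots are selected, and they lie on one path of the computation. Hence $m\le\kappa T_\infty$.

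Every path of pieces therefore has duration at most $\kappa T_\infty g$. Greedy list scheduling takes at most $W/P$ plus the duration of a longest path [6]. Applied to the pieces, it takes at most $2\kappa T_\infty g$. Only the first task in each piece can be a deviation. ∎

## 4 Structured Computations

**Definition 5** ([7]). A computation is structured *single-touch* if each future thread has at most one touch, which is fed by the thread's last node and is reachable from the right child of its fork. It is structured *local-touch* if all touches of each future thread lie in the thread that created it, after the fork.

We call a computation *well-structured* if it is of either kind. With unit-time nodes and $P$ dedicated processors, randomized work stealing takes expected time $O(T_1/P+T_\infty)$ [2]. On a well-structured computation, it incurs $O(CPT_\infty^2)$ more cache misses in expectation than the sequential execution [7, Theorems 8 and 12].

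For a node $x$, let $x^+$ be the earliest touch fed by $x$ or by a later node of the same thread. If there is none, take $K(x^+)$ to be empty. For single-touch computations, the identity below is essentially the path decomposition of Utterback, Agrawal, Fineman, and Lee [12, Lemma 4.4]. We include a proof that covers both kinds.

**Lemma 6.** *In a well-structured computation, $K(x)=R(x)\cup K(x^+)$, and $K(x^+)$ lies after $R(x)$. Consequently:*

*(a) $\kappa\le T_\infty$.*

*(b) If two cones contain a node $v$, then one contains the other when both are restricted to the nodes from $v$ onward.*

**Proof.** Clearly $K(x)$ contains $R(x)\cup K(x^+)$.

In the local-touch case, threads forked within $R(x)$ are touched within $R(x)$. Every edge leaving $R(x)$ thus goes from the thread of $x$ to its parent thread, arriving at or after $x^+$. These nodes lie after $R(x)$ and belong to $K(x^+)$.

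In the single-touch case, $x^+$ is fed by the last node of $R(x)$, so it lies after $R(x)$. Suppose the identity fails, and let $y$ be the first node of $K(x)$ outside $Z=R(x)\cup K(x^+)$. Some predecessor of $y$ lies in $K(x)$, and hence in $Z$. No edge leaves $K(x^+)$, and no tree edge leaves $R(x)$. Since $y\ne x^+$, it must be the touch of a thread forked within $R(x)$.

The right child of that fork reaches $y$. It lies after the whole touched thread, so the path passes through the local parent of $y$. That parent is in $K(x)$ and precedes $y$, so it is in $Z$. But no continuation edge leaves $Z$, a contradiction.

Iterating the identity writes $K(x)$ as the union of the successive intervals $R(x),R(x^+),R(x^{++}),\dots$. Their roots lie on one path, which proves (a).

For (b), let $R(y)$ and $R(y')$ be the intervals containing $v$ in the two decompositions. From $v$ onward, the two cones agree with $K(y)$ and $K(y')$. Both $y$ and $y'$ lie on the tree path to $v$, so one of $K(y)$ and $K(y')$ contains the other. ∎

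We next show how to build well-structured computations. We identify an interval of a program with the subprogram that it induces.

**Definition 7.** An *$(N,L)$-layering* of an interval of tasks is a partition into at most $N$ intervals, called *pieces*, together with a *level* in $\{1,\dots,L\}$ for each piece. Every edge between different pieces must go to a higher level.

Running a graph level by level is standard [8]. Here we must do so without changing the sequential order. For single-touch futures, we use the pipelining idiom of Blelloch and Reid-Miller [3], in which one future returns another.

**Lemma 8.** *Fix either of the two kinds of well-structured computation. Suppose each piece of an $(N,L)$-layering has a closed implementation of that kind, of span at most $\sigma$. Then the whole interval has one of span at most $L\sigma+O(N+L)$, using $O(NL)$ additional control nodes.*

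**Proof.** We may assume there are exactly $N$ pieces. Let their implementations be $H_1,\dots,H_N$ in order, with levels $\ell_1,\dots,\ell_N$.

For the local-touch construction, use threads $t_1,\dots,t_N$, where $t_N$ is the main thread. Thread $t_i$ does the following.

```
if i > 1: fork t[i-1]
for round l = 1, ..., L:
    if l = level[i]: run H[i] inline
    if i > 1: touch signal l of t[i-1]
    if i < N: emit signal l
```

Running $H_i$ inline means splicing its main thread into $t_i$. A signal is a node with an outgoing touch edge.

The result is closed and local-touch, and $H_1,\dots,H_N$ occur in that order. Suppose $j<i$ and $\ell_j<\ell_i$. Every node of $H_j$ reaches the end of $H_j$. From there, the signals numbered $\ell_j$ lead to round $\ell_j$ of $t_i$, and hence to every node of $H_i$. All dependencies are therefore respected.

Outside the $H_i$, a path first follows some of the initial forks and then moves through pairs $(i,\ell)$, increasing one coordinate at each move. It thus contains $O(N+L)$ new nodes. A signal arrives after any inline computation in its round, so the path meets at most one $H_i$ of each level. This proves the span bound.

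For the single-touch construction, make each round of $t_i$, for $i<N$, a separate thread. The first round includes the initial fork. After its touch, if any, round $\ell<L$ forks round $\ell+1$ and then ends, returning the new future. The last node of each round serves as its signal.

Each of these threads is touched once. Round 1 is touched by its creator. The right child of the fork of round $\ell+1$ of $t_i$ reaches signal $\ell$ of $t_i$, then the touch in round $\ell$ of $t_{i+1}$, and then the touch in round $\ell+1$ of $t_{i+1}$. This is the path that Definition 5 requires. The arguments for order, dependencies, and span are unchanged. ∎

**Lemma 9.** *Let $b$ and $k$ be positive integers with $b^k\ge n$. Suppose every interval $I$ of a program has an $(N,L)$-layering whose pieces have at most $\lceil |I|/b\rceil$ tasks. Then the program has closed implementations of both kinds, with work $O(n)$ and span $O(kNL^{k+1})$.*

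**Proof.** Implement an interval of at most $kNL$ tasks as one thread. For a larger interval, take a layering, recurse on its pieces, and apply Lemma 8.

An interval at recursion depth $j$ has at most $b^{k-j}$ tasks, so splitting occurs at no more than $k$ depths. The intervals at one depth are disjoint, so at most $n/(kNL)$ of them are split. Each split adds $O(NL)$ nodes, for a total of $O(n)$.

The span bound follows by applying $\sigma\mapsto L\sigma+O(N+L)$ at most $k$ times, starting from $kNL$. ∎

## 5 Structured Implementations of Scalable Programs

### 5.1 The Upper Bound

Fix a $\lambda$-scalable program, and put
$$J=\lfloor\log n\rfloor+1,\qquad h=5\lambda^2J.$$

A good schedule does not immediately give a layering with few levels. Its processors may form a long pipeline, each consuming results while the previous one is still producing them. We therefore combine several schedules, using the deviations of each one to choose the durations for the next.

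For a set $S$ of tasks, an *$S$-separator* is a function $f$ from tasks to $\{0,\dots,h\}$ such that every edge $(u,v)$ satisfies
$$
f(v)\ \ge\ f(u)+\begin{cases}1&\text{if }(u,v]\cap S\ne\emptyset,\\0&\text{otherwise.}\end{cases}\tag{1}
$$
Its *variation* is $\sum_{v=2}^n|f(v)-f(v-1)|$. The following proof assigns each edge to the coarsest scale that it crosses, as in Valiant's depth-reduction argument [13].

**Lemma 10.** *Every set $S$ of tasks has an $S$-separator of variation at most $2h|S|$, and one can be found in polynomial time.*

**Proof.** If $S$ is empty, take $f=0$. Otherwise put $S_0=S$. For $0\le j<J$, we construct a set $S_{j+1}$ of size at most $|S_j|/2$ and a function $g_j$ with values in $\{0,\dots,5\lambda^2\}$, such that:

1. $g_j(u)\le g_j(v)$ for every edge $(u,v)$.
2. If $v>1$ and $v\notin S_{j+1}$, then $g_j(v)\ge g_j(v-1)$, with strict inequality when $v\in S_j$.

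If $|S_j|<2\lambda$, take $S_{j+1}=\emptyset$ and $g_j(v)=|S_j\cap[1,v]|$.

Otherwise, give duration $1$ to the tasks of $S_j$ and duration $1/n$ to the others. Let $P=\lfloor |S_j|/(2\lambda)\rfloor\ge1$. Then
$$W\le |S_j|+1\le2\lambda(P+1)\le4\lambda P.$$
Scalability gives a schedule of length at most $\lambda(4\lambda+1)\le5\lambda^2$ with at most $|S_j|/2$ deviations. Let $S_{j+1}$ be its set of deviations, and let $g_j(v)$ be the finishing time of $v$, rounded down. Property 1 holds because the schedule respects edges. Property 2 holds because a task that is not a deviation starts no earlier than the preceding task finishes.

Since $2^J>n$, the set $S_J$ is empty. Put $f=\sum_{j<J}g_j$. By Property 1, no summand decreases along an edge. If $(u,v]$ meets $S$, choose the largest $j$ for which it meets $S_j$. Then $j<J$ and the interval misses $S_{j+1}$, so Property 2 gives $g_j(v)>g_j(u)$. Thus $f$ satisfies (1).

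We can have $f(v)<f(v-1)$ only when $v\in S_1\cup\dots\cup S_J$, a set of at most $|S|-1$ tasks. The variation equals twice the total decrease plus $f(n)-f(1)$. It is therefore at most $2h(|S|-1)+h\le2h|S|$.

To find a separator without knowing the schedules, minimize the variation over real functions with values in $[0,h]$ that satisfy (1). This is a linear program, and we have shown that its optimum is at most $2h|S|$.

Apply standard threshold rounding to an optimal solution $f$. For every $\theta\in[0,1)$, the function $\lfloor f+\theta\rfloor$ is an $S$-separator. For uniform $\theta$, its expected variation equals that of $f$. There are at most $n+1$ distinct roundings, so we can try them all. ∎

A separator handles edges between blocks of tasks, but it may change value many times inside one block. We correct this by repeated sampling, in the manner of fractional cascading [4].

**Lemma 11.** *Let $L=4hJ(hJ+1)$. For every interval $I$ and every integer $b\ge2$, we can find in polynomial time a $(bL,L)$-layering of $I$ whose pieces have at most $\lceil|I|/b\rceil$ tasks.*

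**Proof.** Divide $I$ into at most $b$ blocks of at most $\lceil|I|/b\rceil$ tasks, and let $B_0$ be the set of their first tasks.

For $0\le j<J$, let $f_j$ be a $B_j$-separator given by Lemma 10. A *jump* of $f_j$ is a task $v$ with $f_j(v)\ne f_j(v-1)$. There are at most $2h|B_j|$ jumps. Let $B_{j+1}$ consist of every $(4h)$th jump. Then $|B_{j+1}|\le|B_j|/2$, and $B_J$ is empty.

Cut $I$ before every task of $\bigcup_jB_j$ that it contains. This gives at most $2b$ *segments*. Any $4h$ consecutive jumps of $f_j$ include a task of $B_{j+1}$. Hence a segment contains fewer than $4h$ jumps of $f_j$ after its first task.

Cut each segment before every jump of every $f_j$. This gives at most $4hJ$ pieces per segment, and at most $8bhJ\le bL$ in all. Each piece lies in one of the original blocks.

The function $F=\sum_{j<J}f_j$ is constant on each piece and has values in $\{0,\dots,hJ\}$. Label a piece by the pair consisting of its value of $F$ and its position within its segment. Order the $L$ possible labels lexicographically, and use them as levels.

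If an edge $(u,v)$ joins different segments, then $(u,v]$ meets some $B_j$, so $F(v)>F(u)$. If it joins different pieces of one segment, then $F$ does not decrease and the position increases. In both cases the level increases. ∎

**Theorem 12.** *Let $\log n\le\lambda\le n$. Every $\lambda$-scalable program of $n$ tasks has a closed single-touch implementation and a closed local-touch implementation, each with work $O(n)$ and span*
$$T_\infty=2^{O(\sqrt{\log n\,\log\lambda})}.$$
*Both can be computed in polynomial time from the dependence graph.*

**Proof.** Let $k=\lceil\sqrt{\log n/\log\lambda}\,\rceil$ and $b=\lambda^k$, so that $b^k\ge n$. In Lemma 11, we have $L=O(\lambda^4\log^4n)=\lambda^{O(1)}$. Lemma 9, with $N=bL$, gives work $O(n)$ and span
$$O(kbL^{k+2})=\lambda^{O(k)}=2^{O(\sqrt{\log n\,\log\lambda})}.$$

The construction solves polynomially many linear programs. If $\lambda$ is unknown, try every value in the stated range, abandoning a trial when a linear program has no solution within the bound of Lemma 10. Each completed trial gives a valid implementation of work $O(n)$. Keep one of least span. ∎

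By the bounds quoted in Section 4, work stealing runs either implementation, with unit-time nodes, in expected time $O(n/P+T_\infty)$. It incurs $CP\cdot2^{O(\sqrt{\log n\log\lambda})}$ additional cache misses in expectation. The same implementation serves for every $P$ and $C$.

**Corollary 13.** *For a family of programs with $n\to\infty$, the following are equivalent:*

1. *The programs are $n^{o(1)}$-scalable.*
2. *They have single-touch implementations of span $n^{o(1)}$.*
3. *They have local-touch implementations of span $n^{o(1)}$.*

**Proof.** The first condition implies the others by Theorem 12, after increasing $\lambda$ to $\lceil\log n\rceil$ if necessary. Conversely, by Lemmas 4 and 6, a program with a well-structured implementation of span $s$ is $2s^2$-scalable. ∎

The theorem also limits what can be gained from any other discipline that bounds the number of deviations per steal.

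**Corollary 14.** *Suppose a program has an implementation of span $s$, not necessarily well-structured. Suppose also that every two-processor work-stealing execution of it has at most $d$ deviations per steal, where $d$ is a positive integer. Then the program has well-structured implementations of both kinds with work $O(n)$ and span $2^{O(\sqrt{\log n\,\log(ds\log n)})}$.*

**Proof.** Lemma 3 gives $\kappa\le ds+1$, so the program is $2(ds+1)s$-scalable by Lemma 4. Apply Theorem 12 with $\lambda=\min\{n,\max\{2(ds+1)s,\lceil\log n\rceil\}\}$. ∎

### 5.2 The Lower Bound

One might hope to reduce the span in Theorem 12 to a polynomial in $\lambda$ and $\log n$. We show that only the constant in the exponent can be improved, however many control nodes are allowed.

**Theorem 15.** *For all sufficiently large $n$ and every integer $\lambda$ with $\log^2n\le\lambda\le n$, there is a $\lambda$-scalable program of at most $n$ tasks whose well-structured implementations all have span*
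$$2^{\Omega(\sqrt{\log n\,\log\lambda})}.$$
*The same program has an implementation of span at most $\lambda$ and fragmentation $O(\log n)$ in which each future thread is touched at most twice.*

**Proof.** Put
$$r=\lfloor\lambda^{1/5}\rfloor,\qquad k=\left\lfloor\sqrt{\frac{\log n}{5\log r}}\right\rfloor,\qquad M=r^k.$$
For large $n$, we have $r\ge2$, $k\ge1$, and $\log M=\Theta(\sqrt{\log n\log\lambda})$.

*The program.* Let $G_0$ be one task. For $j\ge1$, the program $G_j$ consists of $r$ consecutive *stages*, each of the form
$$a,\quad A_0,A_1,\dots,A_M,\quad p_1,\dots,p_M,\quad q_1,e_1,\dots,q_M,e_M,\quad z.$$
Each $A_i$ is a copy of $G_{j-1}$, and each lowercase letter is a task. Let $x_i$ be the last task of $A_i$.

There is an edge from $a$ to the first task of every $A_i$, and an edge from $z$ to the task $a$ of the next stage, if there is one. For $1\le i\le M$, there are also edges
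$$x_0\to p_i,\qquad x_i\to p_i,\qquad x_i\to q_i,\qquad e_i\to z.$$
The sizes satisfy $|G_j|\le6rM|G_{j-1}|\le r^{5k}|G_{j-1}|$. Our program is $G_k$, which has at most $r^{5k^2}\le n$ tasks.

*Well-structured implementations have span at least $M$.* Suppose one has smaller span, and consider any stage of any copy.

For $1\le i\le M$, the cones of $x_0$ and $x_i$ both contain $p_i$. By Lemma 6(b), one contains the other from $p_i$ onward. Let $y_i\in\{x_0,x_i\}$ be a task with the larger cone there. Then $K(y_i)$ contains both $p_M$ and $q_i$.

All the cones $K(y_i)$ contain $p_M$. By Lemma 6(b) again, they are totally ordered by inclusion from $p_M$ onward. The largest contains every one of $q_1,\dots,q_M$. By Lemma 6(a), it has fewer than $M$ maximal intervals. It therefore contains some $e_i$, and hence $z$.

Thus, in every stage, the last task of some subcopy reaches $z$ in the implementation. By induction on $j$, the first and last tasks of every copy of $G_j$ are joined by a path with at least $r^j$ nodes: in each of the $r$ stages, go from $a$ through such a subcopy to $z$. For $j=k$, this contradicts the assumption on the span.

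*An implementation with two touches.* A *parallel loop* over $1,\dots,M$ recursively forks the first half of its range, runs the second half, and touches the first half. It adds $O(\log M)$ to the span of its body, and it does not wait for futures that the body creates.

Each copy of $G_j$ gets its own thread. For $j=0$, the thread runs the single task. Otherwise, it does the following for each stage.

1. Run $a$, and fork the thread for $A_0$.
2. In a parallel loop over $i$, fork the thread for $A_i$.
3. Fork a helper thread. The helper touches $A_0$ and then, in a parallel loop over $i$, forks a thread that touches $A_i$ and runs $p_i$.
4. In a parallel loop over $i$, first fork a thread that touches $A_i$ and runs $q_i$, and then run $e_i$ in the loop body.
5. Run $z$.

The touches of $A_i$ are fed by control nodes following $x_i$ in its thread. The helper and the threads that run $p_i$ or $q_i$ are left untouched. This computation implements $G_k$, and no thread is touched more than twice.

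A path that leaves a subcopy enters one of the untouched threads, after which it has only $O(\log M)$ further nodes. Before that, it has $O(r\log M)$ nodes at each of the $k$ levels of recursion. Hence $T_\infty=O(rk\log M)$.

To bound the fragmentation, consider a node $u$, and let $A$ be the innermost copy whose implementation contains it. Its cone contains $R(u)$ and the subtrees rooted at the touches of the $O(\log M)$ loop threads of $A$ that enclose $u$. If $u$ lies in a helper, a helper's loop, or a thread that runs $p_i$ or $q_i$, this is the entire cone.

Otherwise, the last of these subtrees extends to the end of $A$. It contains the touches of all immediate subcopies of $A$ that $u$ reaches. The rest of $K(u)$ consists of the cones of at most two touches of $A$, and each of those is one interval. Hence $\kappa=O(\log M)=O(\log n)$.

Finally, $k\log M\le\log n$ and $\log n\le\sqrt\lambda$, so
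$$2\kappa T_\infty=O\!\left(\lambda^{1/5}(\log n)^{3/2}\sqrt{\log\lambda}\right)=O\!\left(\lambda^{19/20}\sqrt{\log\lambda}\right).$$
This is at most $\lambda$ for large $n$. By Lemma 4, the program is $\lambda$-scalable. ∎

## 6 Other Kinds of Restrictions

We now consider a smaller class of implementations, and then a different assumption about schedules.

### 6.1 Futures Passed Only as Arguments

Call a single-touch computation *argument-only* if each touch lies in $R(y)$, where $y$ is the right child of the corresponding fork. A future can then be handed down to threads that its creator forks later, but it cannot be returned out of the creator's thread. Fork-join computations are argument-only.

**Theorem 16.** *For infinitely many $n$, there is a program of $n$ tasks that has a single-touch implementation of span $2^{O(\sqrt{\log n})}$, but whose argument-only implementations all have span at least $n^{1/2-o(1)}$.*

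**Proof.** Fix $k\ge1$ and let $N=4^k$. Let $F_0$ be one task, and let $F_j$ have the form
$$a,\quad U_1,V_1,\ \dots,\ U_N,V_N,\quad z,$$
where the $U_i$ and $V_i$ are copies of $F_{j-1}$. Add edges from $a$ to the first task of each copy, and from the last task of each copy to $z$. For all $i\le i'$, add an edge from the last task of $U_i$ to the first task of $V_{i'}$.

The program $F_k$ has $n$ tasks, where $(2N)^k\le n\le(4N)^k$. Thus $\log n=2k^2+O(k)$. Giving $a$, the $U_i$, the $V_i$, and $z$ the levels $1,2,3,4$ defines a layering. Applying Lemma 8 recursively gives a single-touch implementation of span $O(4^kN)=2^{O(\sqrt{\log n})}$.

Now take an argument-only implementation, and consider any copy of $F_j$ with $j\ge1$. Let $u_i$ and $v_i$ be the last tasks of $U_i$ and $V_i$. Call $i<N$ a *break* if $u_i$ does not reach the first task of $U_{i+1}$.

Suppose $i$ is a break. Since $u_i$ reaches $v_i$, some interval $R(x)$ in the decomposition of $K(u_i)$ from Lemma 6 contains $v_i$. This interval ends before the first task of $U_{i+1}$.

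Threads forked within $R(x)$ can be touched only within $R(x)$, so the only edge leaving $R(x)$ enters $x^+$. Since $v_i$ reaches $z$, it reaches $x^+$. For every $i'>i$, the first task of $V_{i'}$ lies in $K(u_i)$ after $R(x)$, and hence in $K(x^+)$. So $v_i$ reaches the first task of every later $V_{i'}$.

Suppose there are $m-1$ breaks. The corresponding copies $V_i$, followed by $V_N$, are then $m$ copies in series. The breaks also divide the $U_i$ into $m$ groups, each in series, and one group has at least $N/m$ copies. Hence some path from $a$ to $z$ passes through at least $\sqrt N$ copies of $F_{j-1}$, each from its first task to its last.

By induction, the span is at least $N^{k/2}=2^{k^2}=n^{1/2-o(1)}$. ∎

These programs are $n^{o(1)}$-scalable by Corollary 13. Thus that corollary fails for argument-only futures, and in particular for fork-join computations.

### 6.2 Unit-Time Tasks

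Definition 2 cannot simply be restricted to unit durations. Consider $m$ consecutive groups of the form $a,q_1,e_1,\dots,q_m,e_m$. Add edges from each $a$ to the $q_i$ of its group, and from each $e_i$ to the task $a$ of the next group. These $s=m(2m+1)$ tasks form the *core*. Append isolated tasks until $n=s^2$.

With unit durations, this program has a schedule of length at most $n/P+4$ with at most $2P$ deviations, for every $P$. If $P\le s$, give the processors consecutive intervals of $\lceil n/P\rceil$ tasks, the first of which contains the core. If $P>s$, run the core in three steps and then divide up the rest in the same way.

Yet every well-structured implementation has span at least $m=\Omega(n^{1/4})$. Otherwise, by Lemma 6(a), the cone of each $a$ would contain an $e_i$ of its group, which would put all $m$ tasks $a$ on one path.

In this example, the deviations are concentrated in a small part of the program. If they are evenly spread, unit durations do suffice. In the next statement, $g$ plays the role of $n/P$.

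**Theorem 17.** *Let $\lambda$ be an integer with $2\le\lambda\le n$. Suppose that for every integer $g\ge1$, a program with unit durations has a schedule, on any number of processors, such that:*

- *its length is at most $\lambda g$, and*
- *every interval of at most $g$ tasks contains at most $\lambda$ deviations.*

*Then the program has closed well-structured implementations of both kinds, with work $O(n)$ and span*
$$2^{O\left((\log n)^{2/3}(\log\lambda)^{1/3}\right)}.$$

**Proof.** Put $k=\lceil(\log n/\log\lambda)^{1/3}\rceil$, $\rho=\lambda^k$, and $b=\rho^k$, so that $b^k\ge n$. We construct a layering of an arbitrary interval $I$.

For $0\le j\le k$, let $g_j=\rho^j\lceil|I|/b\rceil$. Divide $I$ into consecutive *$j$-windows* of $g_j$ tasks, of which the last may be shorter. There is only one $k$-window.

For $1\le j\le k$, take the schedule for $g_j$, with finishing times $\tau_j$, and put
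$$f_j(v)=\lfloor\tau_j(v)/g_{j-1}\rfloor\in\{0,\dots,\lambda\rho\}.$$
The deviations of this schedule divide $I$ into *$j$-runs*, on each of which $f_j$ is nondecreasing.

Cut each $0$-window before the deviations of all $k$ schedules, obtaining at most $k\lambda+1$ segments. Cut each segment wherever some $f_j$ changes. Each $0$-window then has at most
$$Q=(k\lambda+1)(k\lambda\rho+1)=\lambda^{O(k)}$$
pieces. Contract the pieces, and consider any path in the resulting graph. Every $f_j$ is constant on pieces and nondecreasing along this path.

Let $m_j$ be the number of $j$-windows that the path meets. For $j\ge1$, the path meets at most $(\lambda+1)m_j$ of the $j$-runs. If it meets $w$ different $(j-1)$-windows within one $j$-run, then $f_j$ rises by at least $w-2$ on that part of the path. Summing over these runs gives
$$m_{j-1}\le\lambda\rho+2(\lambda+1)m_j\le\lambda\rho+4\lambda m_j.$$
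Since $m_k=1$, induction gives $m_0\le(5\lambda)^k\rho$.

Every path therefore has at most $L=(5\lambda)^k\rho Q=\lambda^{O(k)}$ pieces. Define the level of a piece to be the largest number of pieces on a path ending there. This gives a $(bQ,L)$-layering with pieces of at most $\lceil|I|/b\rceil$ tasks. Lemma 9 yields work $O(n)$ and span $O(kbQL^{k+1})=\lambda^{O(k^2)}$, which is the stated bound. ∎

## 7 Conclusions

The single-touch and local-touch disciplines were introduced as sufficient conditions for good locality. We have shown that either one can express every $n^{o(1)}$-scalable program with span $n^{o(1)}$, while preserving its sequential order. For $\log^2n\le\lambda\le n$, the worst-case span needed for a $\lambda$-scalable program is $2^{\Theta(\sqrt{\log n\log\lambda})}$. For single-touch futures, this depends on the ability to return one future from another.

Our construction starts from the complete dependence graph. It remains open whether a comparable transformation can work from program text, or from a graph revealed during execution. We also do not know whether the exponent $2/3$ in Theorem 17 is optimal.
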